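\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{convention}{Convention}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PX}{\mathcal P(X)}
\newcommand{\cV}{\mathcal V}
\newcommand{\TR}{\mathrm{TRMFE}}

\title{Exact Convergence and Uniqueness Criteria for Contractive or Monotone Mean-Field Terminal Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayd{\i}n, Ba\c{s}ar and Saldi approximate stationary mean-field equilibria (MFEs) by finite-horizon equilibria with an invariant terminal $Q$-function. They obtain subsequential convergence when every terminal $Q$-function has a unique time-reversed equilibrium (TRMFE). We replace this hypothesis by a necessary and sufficient one. We consider regularized Lipschitz games with finitely many states and actions, under discounted cost or, if the Dobrushin coefficient is below one, average cost. We assume either a contraction condition weaker than their discounted one, or Lasry--Lions monotonicity with separable cost and population-independent transitions. The scheme then converges to a stationary MFE if and only if the infinite-horizon equilibrium with the same initial measure converges. The two errors are comparable up to constants and a fixed time lag. Under the same assumptions, the set of TRMFEs for any terminal function is homeomorphic to the space of backward orbits of one map on the simplex. Hence uniqueness for one terminal function gives uniqueness for all, is equivalent to uniform convergence of the scheme to a single point, and forces the stationary MFE to be unique. We also give explicit conditions for geometric convergence, and classes of games in which a damped scheme converges although stationary MFEs need not be unique.
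\end{abstract}

\section{Introduction}
\subsection{Motivation and the Formulation of the Problem}

Stationary mean-field equilibria (MFEs) provide simple approximate solutions of Markov games with many similar players. Computing them is hard in general \cite{YGH}, and the usual fixed-point iterations are guaranteed to converge only under weak coupling. Ayd{\i}n, Ba\c{s}ar and Saldi \cite{ABS} proposed to reach them through finite-horizon problems. In terms of value functions, an equilibrium of a regularized mean-field game (MFG) solves
\begin{equation}\label{eq:flow}
V_t=B(V_{t+1},\mu_t),\qquad \mu_{t+1}=G(V_{t+1},\mu_t),
\end{equation}
where $B$ is the Bellman operator and $G$ moves the population under the optimal policy. Their scheme fixes $\mu_0$ and a horizon $T$, closes \eqref{eq:flow} with the invariance condition
\begin{equation}\label{eq:inv}
V_T=B(V_T,\mu_T),
\end{equation}
and returns $(V_T,\mu_T)$. Its analysis uses the mean-field terminal value problem, which is \eqref{eq:flow} on the times $t\le0$ with $V_0$ prescribed. A solution of that problem is called a time-reversed MFE (TRMFE).

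Three results of \cite{ABS} concern us. Theorem~3 there solves \eqref{eq:flow}--\eqref{eq:inv} by contraction in one region of Lipschitz parameters. Theorem~4 shows that the accumulation points of the outputs are stationary, provided that every terminal function has a unique TRMFE. Theorem~2 proves this uniqueness, but in a region disjoint from that of Theorem~3. Uniqueness therefore remains a hypothesis of the scheme, and no rate is given for it. Two questions follow.
\begin{enumerate}
\item[Q1)] Exactly when does the scheme converge to a stationary MFE, and how fast?
\item[Q2)] Exactly when is the TRMFE unique, and does the answer depend on the terminal function?
\end{enumerate}
We answer both on a region that contains the two regions above. We also answer them for separable monotone games with population-independent transitions and arbitrarily strong coupling.

\subsection{Literature Review}

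\paragraph{Regularized MFGs} MFGs originate in \cite{LL,HMC}. We use the discrete-time model of \cite{SBR} with the regularization of \cite{AKS}. Horizon-independent contraction conditions appear in \cite{ABS25,AB}, and in \cite{YAB} for continuous time. Under parameter restrictions, these papers also prove uniqueness of the infinite-horizon equilibrium and convergence to it at fixed times. We take the use of geometric weights from \cite{ABS25,AB}, and the Dobrushin estimate \cite{Dob} for the population update from \cite{ABS}. The span seminorm is used in \cite{ASAK} to obtain a contraction for stationary average-reward games. Our main results do not require the stationary problem to be contractive.

\paragraph{Long-Time Behavior} Exponential convergence of monotone MFGs to a stationary state is known in several models with zero or small discount rate \cite{GMS,CP,CZ}. Our monotone estimate adapts the duality argument of \cite{LL} and these works, and Theorem~\ref{thm:rate}(2) is the counterpart of their results for TRMFEs and for the scheme. For potential games on the torus, \cite{Hof} shows that limit points of discounted equilibria are stationary. The order argument that we use for strategic complementarities follows \cite{AJ}. None of these papers treats the condition \eqref{eq:inv}.

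\paragraph{Backward Dynamics} Pairing trajectories by means of a gap between two exponential rates is a classical device of invariant manifold theory; see, for example, \cite{FST}. Spaces of backward orbits were used to describe equilibrium sets of economic models in \cite{MR}. To our knowledge, neither idea has been applied to the terminal value problem.

\subsection{Contributions}

All results concern the finite regularized games of Assumption~\ref{as:1}.
\begin{enumerate}
\item Under the contraction or monotonicity condition of Assumption~\ref{as:2}, we bound the error of the scheme above and below, with no uniqueness hypothesis (Theorem~\ref{thm:main}). This gives a necessary and sufficient condition for convergence from each initial measure.
\item Under the same assumption, we identify the set of TRMFEs up to homeomorphism and characterize uniqueness (Theorem~\ref{thm:structure}). In particular, the hypotheses of Theorems~3 and~4 of \cite{ABS} together exclude multiple stationary MFEs.
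\item We remove the phase condition from \cite[Theorem~3]{ABS} and weaken its remaining inequality. With enough damping, the finite-horizon iteration is contractive for every game (Proposition~\ref{prop:C} and Theorem~\ref{thm:inner}).
\item We enlarge the uniqueness region of \cite[Theorem~2]{ABS} and prove geometric convergence of the scheme there (Theorem~\ref{thm:rate}). A sufficiently damped scheme converges for every two-state game, and from the extreme initial measures for every two-action game with strategic complementarities (Theorem~\ref{thm:classes}).
\end{enumerate}

\section{Discrete-Time Mean-Field Games}
\subsection{Regularized Games under Discounted and Average Cost}

Let $X$ and $A$ be finite sets, $c:X\times A\times\PX\to\mathbb R$ a cost, and $p:X\times A\times\PX\to\PX$ a kernel. Fix $\rho>0$ and $\beta\in(0,1]$, where $\beta=1$ stands for average cost. We write $\|\cdot\|$ for the $\ell^1$-norm, and $[v]=\frac12(\max v-\min v)$ for a function $v$ on a finite set. The Dobrushin coefficient is
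\[
\delta=\tfrac12\sup_{x,a,x',a',\mu}\|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu)\|\le1 .
\]

\begin{assumption}\label{as:1}
With $D=1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|\mu-\mu'\|$, we have
\[
|c(x,a,\mu)-c(x',a',\mu')|\le L_1D,\qquad \|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu')\|\le K_1D .
\]
The regularizer $\Omega:\mathcal P(A)\to\mathbb R$ is continuous and $1$-strongly convex for $\|\cdot\|$. Finally, $\beta\delta<1$, which is automatic if $\beta<1$.
\end{assumption}

This assumption is in force throughout. For $V:X\to\mathbb R$, put
\begin{align*}
q_{V,\mu}(x,a)&=c(x,a,\mu)+\beta\langle V,p(\cdot|x,a,\mu)\rangle,\\
B(V,\mu)(x)&=\min_{u\in\mathcal P(A)}\{\langle q_{V,\mu}(x,\cdot),u\rangle+\rho\Omega(u)\},
\end{align*}
and let $\pi_{V,\mu}(\cdot|x)$ be the unique minimizer. For a damping parameter $\eta\in(0,1]$, put
\[
G_1(V,\mu)=\sum_{x,a}\mu(x)\,\pi_{V,\mu}(a|x)\,p(\cdot|x,a,\mu),\qquad G(V,\mu)=(1-\eta)\mu+\eta G_1(V,\mu).
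\]
The game itself, and the scheme of \cite{ABS}, correspond to $\eta=1$. For $\eta<1$, \eqref{eq:flow} is an auxiliary system with the same stationary solutions, and all statements refer to that system. We use the constants
\[
\sigma=\min\{\delta,K_1\},\qquad K_{\mathrm D}=K_1+\min\{1,\tfrac32K_1\},\qquad \bar L=\frac{L_1}{1-\beta K_1/2},\qquad \gamma=\frac{\bar LK_1}{\rho},
\]
the last two only when $\beta K_1<2$. Note that $\delta+K_1\le K_{\mathrm D}$.

\begin{convention}\label{conv}
Value functions are taken modulo additive constants, so that $[\cdot]$ is a norm. We fix a ball $\cV=\{V:[V]\le S\}$ with $B(\cV\times\PX)\subset\cV$. By Lemma~\ref{lem:lip}, every large $S$ is allowed. In statements involving $\gamma$, and in comparisons with \cite{ABS}, we take $\eta=1$, $\beta K_1<2$ and $S=\bar L/2$, which is also allowed. For points $z=(V,\mu)$ of $\cV\times\PX$ we write $|z-z'|=[V-V']+\|\mu-\mu'\|$.
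\end{convention}

\subsection{Equilibrium Notions}

\begin{definition}
A \emph{flow} on an interval of integers is a sequence $z_t=(V_t,\mu_t)\in\cV\times\PX$ satisfying \eqref{eq:flow}.
\begin{enumerate}
\item A \emph{stationary MFE} is the value of a constant flow.
\item $\TR_V$ is the set of flows on $\{t\le0\}$ with $V_0=V$, with the product topology.
\item An \emph{invariant equilibrium} of horizon $T$ from $\mu$ is a flow on $\{0,\dots,T\}$ that satisfies $\mu_0=\mu$ and \eqref{eq:inv}. Its \emph{output} is $\hat z=(V_T,\mu_T)$, and its \emph{residual} is $R=\|G(V_T,\mu_T)-\mu_T\|$.
\end{enumerate}
\end{definition}

These are the notions of \cite{ABS} under the correspondence
\[
V_t=\min_uQ_t(\cdot,u),\qquad Q_t(x,u)=\langle q_{V_{t+1},\mu_t}(x,\cdot),u\rangle+\rho\Omega(u).
\]
The terminal $Q$-functions in the domain $\mathcal C_\beta$ of \cite{ABS} satisfy $[\min_uQ(\cdot,u)]\le\bar L/2$. Additive constants do not affect policies. Subtracting a minorizing measure from $p$ in the Bellman operator, as \cite{ABS} does for average cost, only changes such constants.

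If $\beta<1$, a solution of \eqref{eq:inv} modulo constants has exactly one representative that solves it exactly. If $\beta=1$, \eqref{eq:inv} is the average-cost optimality equation. In both cases the output policy $\pi_{V_T,\mu_T}$ is optimal against the constant population $\mu_T$, and the output is a stationary MFE exactly when $R=0$.

\section{Main Results}

The proofs of the theorems follow the references. By Lemma~\ref{lem:lip}, there are nonnegative constants $b,\ell,g,k$ such that, on $\cV\times\PX$,
\begin{equation}\label{eq:lip}
\begin{aligned}
{}[B(V,\mu)-B(V',\mu')]&\le b\,[V-V']+\ell\,\|\mu-\mu'\|,\\
\|G(V,\mu)-G(V',\mu')\|&\le g\,[V-V']+k\,\|\mu-\mu'\|.
\end{aligned}
\end{equation}

\begin{assumption}\label{as:2}
At least one of the following holds.
\begin{enumerate}
\item[(C)] The bounds \eqref{eq:lip} hold with constants such that $b\le k$ and $\sqrt{bk}+\sqrt{\ell g}<1$.
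\item[(M)] $\eta=1$, the kernel $p$ does not depend on $\mu$, and $c(x,a,\mu)=c_0(x,a)+f(x,\mu)$, where $\langle f(\cdot,\mu)-f(\cdot,\mu'),\mu-\mu'\rangle\ge0$ for all $\mu,\mu'$.
\end{enumerate}
\end{assumption}

Condition (M) puts no further restriction on $L_1$, $K_1$, $\beta$ or $\rho$. Condition (C) can be checked as follows.

\begin{proposition}\label{prop:C}
Condition (C) holds if
\begin{equation}\label{eq:explicit}
\sqrt{\beta\delta}\,\bigl(\sqrt{K_{\mathrm D}+\gamma}+\sqrt\gamma\bigr)<1 .
\end{equation}
Moreover, every game satisfies (C) for all sufficiently small $\eta$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lip}, Convention~\ref{conv} and $\sigma^2\le\delta K_1$, we may take
\begin{equation}\label{eq:ABSconst}
b=\beta\delta,\qquad \ell=\bar L,\qquad g=\beta\delta K_1/\rho,\qquad k=K_{\mathrm D}+\gamma\ge b .
\end{equation}
This gives the first claim. The constants of Lemma~\ref{lem:lip} satisfy $k\ge\delta\ge b$ for every $\eta$. As $\eta\to0$, they give $\sqrt{bk}+\sqrt{\ell g}\to\sqrt{\beta\delta}<1$.
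\end{proof}

For fixed $T$ and $\mu$, define a map $\mathcal F$ on $\cV^{T+1}$. Given $\pmb V=(V_t)_{t=0}^T$, set
\[
\mu_0=\mu,\qquad \mu_{t+1}=G(V_{t+1},\mu_t)\quad(t<T),\qquad \mathcal F(\pmb V)_t=B(V_{\min\{t+1,T\}},\mu_t)\quad(t\le T).
\]
This is a value-function variant of the iteration in \cite{ABS}. Its fixed points are the invariant equilibria.

\begin{theorem}\label{thm:inner}
An invariant equilibrium exists for every $T$ and $\mu$. Under (C) it is unique. In that case there are $r\ge1$ and $\vartheta<1$, independent of $T$ and $\mu$, such that $\mathcal F$ is a $\vartheta$-contraction for the norm $\max_tr^{-t}[V_t]$.
\end{theorem}
\begin{proof}See Section~\ref{sec:ops}.\end{proof}

\begin{remark}
Theorem~3 of \cite{ABS} requires \eqref{eq:explicit} with $\beta$ in place of $\beta\delta$. It also requires the phase condition that $K_{\mathrm D}\ge1$ or $\gamma>\beta(1-K_{\mathrm D})^2$. Theorem~\ref{thm:inner} needs no phase condition. Theorem~6 of \cite{ABS} is a variant under minorization and drift conditions, which we do not use. It defines $\bar L$ differently, so we do not claim a formal inclusion for that variant.
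\end{remark}

Under Assumption~\ref{as:2}, each $\mu$ starts exactly one flow on $\{t\ge0\}$ (Lemma~\ref{lem:forward}). It has the form
\[
\bar z_t(\mu)=\bigl(U(\Phi^t\mu),\Phi^t\mu\bigr)
\]
for Lipschitz maps $U:\PX\to\cV$ and $\Phi:\PX\to\PX$. If $\eta=1$ and $\beta<1$, this is the usual infinite-horizon MFE. Put $d_t(\mu)=\|\Phi^{t+1}\mu-\Phi^t\mu\|$. Our main theorem answers Q1.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:2} holds. There are $n\in\mathbb N$ and $C<\infty$ such that, for every $\mu$, every $T\ge n$ and every invariant equilibrium of horizon $T$ from $\mu$,
\begin{equation}\label{eq:res}
C^{-1}d_T(\mu)\le R\le C\,d_{T-n}(\mu),\qquad |\hat z-\bar z_T(\mu)|\le CR .
\end{equation}
Moreover, for every stationary MFE $z^*=(V^*,\mu^*)$,
\begin{equation}\label{eq:err}
C^{-1}\|\Phi^T\mu-\mu^*\|\le|\hat z-z^*|\le C\,\|\Phi^{T-n}\mu-\mu^*\| .
\end{equation}
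Consequently, for fixed $\mu$ and any choice of one invariant equilibrium for each $T$:
\begin{enumerate}
\item all accumulation points of the outputs are stationary MFEs if and only if $d_t(\mu)\to0$;
\item the outputs converge to a stationary MFE if and only if $\Phi^t\mu$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

Policies are Lipschitz in $(V,\mu)$ by \eqref{eq:policy}, so the upper bound in \eqref{eq:err} also controls the output policy at every state.

For Q2, let $\mathcal O=\{(\nu_t)_{t\le0}:\Phi(\nu_{t-1})=\nu_t\text{ for all }t\le0\}$ be the space of backward orbits of $\Phi$, with the product topology.

\begin{theorem}\label{thm:structure}
Suppose that Assumption~\ref{as:2} holds. For every $V\in\cV$, the set $\TR_V$ is homeomorphic to $\mathcal O$. It is nonempty, compact and connected. The following are equivalent.
\begin{enumerate}
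\item[(a)] For some $V\in\cV$, the set $\TR_V$ is at most countable or has an isolated point.
\item[(b)] For every $V\in\cV$, the TRMFE is unique.
\item[(c)] The iterates $\Phi^t$ converge uniformly to a constant.
\item[(d)] As $T\to\infty$, the outputs converge to a single point, uniformly over all initial measures and all invariant equilibria.
\end{enumerate}
If they hold, there is exactly one stationary MFE, and it is the limit in (d).
\end{theorem}
\begin{proof}See Section~\ref{sec:structure}.\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~3]{ABS}, the uniqueness assumed in \cite[Theorem~4]{ABS} need only be checked for one terminal function. It then gives convergence of the whole sequence, uniformly in $\mu$. It also forces a unique stationary MFE. Thus those two theorems together do not cover games with several stationary MFEs, although such games are among the stated aims of \cite{ABS}. Theorem~\ref{thm:main} does cover them. Taken alone, \cite[Theorem~4]{ABS} assumes nothing like Assumption~\ref{as:2}. In that generality our last conclusion is false; see Section~\ref{sec:ex}.
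\end{remark}

We next give conditions on the data that guarantee convergence.

\begin{theorem}\label{thm:rate}
Suppose that one of the following holds.
\begin{enumerate}
\item The bounds \eqref{eq:lip} hold with $b\le k<1$ and $\ell g<(1-b)(1-k)$. This implies (C), and it is the case if
\begin{equation}\label{eq:newuniq}
\gamma<(1-\beta\delta)(1-K_{\mathrm D}).
\end{equation}
\item Condition (M) holds and $(1-\beta)L_1\sigma^2<\rho(1-\beta\delta)(1-\delta)^2$. This inequality is automatic if $\beta=1$.
\end{enumerate}
Then the stationary MFE $z^*$ is unique, and so is the TRMFE for every $V\in\cV$. There are $C<\infty$ and $\theta<1$ such that every output of horizon $T$ satisfies $|\hat z-z^*|\le C\theta^T$.
\end{theorem}
\begin{proof}See Section~\ref{sec:criteria}.\end{proof}

\begin{remark}
Theorem~2 of \cite{ABS} assumes $K_{\mathrm D}<1$, $\gamma<\beta(1-K_{\mathrm D})^2$ and a third inequality. The first two imply \eqref{eq:newuniq}, because $\beta(1-K_{\mathrm D})\le1-K_{\mathrm D}\le1-\beta\delta$. Unlike that bound on $\gamma$, the bound \eqref{eq:newuniq} does not vanish as $\beta\to0$. Under (M) alone, we do not claim that the invariant equilibrium is unique or that $\mathcal F$ is a contraction. Our estimates hold for every invariant equilibrium.
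\end{remark}

The last result allows several stationary MFEs. Let $X=\{1,\dots,N\}$ and $A=\{0,1\}$, and let $\preceq$ denote first-order stochastic dominance. We say that the game has \emph{strategic complementarities} if $p(\cdot|x,a,\mu)$ is $\preceq$-nondecreasing in each of $x,a,\mu$, and if, for all nonincreasing $V\in\cV$ and all $\mu\preceq\mu'$:
\begin{itemize}
\item $q_{V,\mu}(x,a)$ and $q_{V,\mu}(x,1)-q_{V,\mu}(x,0)$ are nonincreasing in $x$;
\item $q_{V,\mu'}(x,a)-q_{V,\mu}(x,a)$ is nonincreasing in $x$ and in $a$.
\end{itemize}

\begin{theorem}\label{thm:classes}
\leavevmode
\begin{enumerate}
\item Let $|X|=2$ and let Assumption~\ref{as:2} hold. The outputs converge to a stationary MFE from every initial measure if and only if no flow on $\mathbb Z$ has least period two. The TRMFE is unique if and only if exactly one flow on $\mathbb Z$ satisfies $z_{t+2}=z_t$ for all $t$.
\item For every game with $|X|=2$ and all sufficiently small $\eta$, the outputs converge to a stationary MFE from every initial measure.
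\item Let the game have strategic complementarities and satisfy (C), as it does for small $\eta$. From the Dirac masses at $1$ and at $N$, the outputs converge to the stationary MFEs with the least and the greatest state measure, respectively. The TRMFE is unique if and only if the stationary MFE is unique.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:criteria}.\end{proof}

\section{Examples}\label{sec:ex}

Here $\eta=1$. In the first three examples, $X=A=\{-1,1\}$ and $\Omega(u)=\frac12(u(1)-u(-1))^2$. We use the coordinates $m=\mu(1)-\mu(-1)$ and $v=\frac12(V(1)-V(-1))$, so that $\|\mu-\mu'\|=|m-m'|$ and $[V]=|v|$. A kernel is specified by the mean of the next state. Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$.

\paragraph{Convergence with three stationary MFEs.} Take mean $a/2$, cost $2-(x+a)m$, $\rho=\frac14$ and $\beta<1$. Then
\[
B(v,m)=-m,\qquad G(v,m)=\tfrac12\chi(4m-2\beta v).
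\]
Thus (C) holds with $(b,\ell,g,k)=(0,1,\beta,2)$, and $\Phi(m)=\frac12\chi(4m/(1-\beta))$. The stationary measures are $m=0$ and $m=\pm\frac12$. Every orbit converges, so the scheme converges from every initial measure. Yet by Theorem~\ref{thm:structure}, every terminal function has uncountably many TRMFEs. For $\beta=\frac1{20}$, the game satisfies the hypotheses of \cite[Theorem~3]{ABS} with $L_1=2$ and $K_1=\frac12$. Indeed, $K_{\mathrm D}=\frac54$ and $\sqrt\beta(\sqrt{K_{\mathrm D}+\gamma}+\sqrt\gamma)<0.97$.

\paragraph{The bound on $\ell g$ in Theorem~\ref{thm:rate} is sharp.} Let $0<b\le k<1$ and $\ell g\ge(1-b)(1-k)$. Put $s=(1-k)/2$, $\beta=b/k$ and $\rho=\beta s^2/g$. Take mean $kx+sa$ and cost $\ell(1-xm)$. Then $\delta=k+s<1$ and
\[
B(v,m)=bv-\ell m,\qquad G(v,m)=km+s\chi(-gv/s).
\]
So \eqref{eq:lip} holds with the given constants. Each of $m=0,\pm\frac12$, with $v=-\ell m/(1-b)$, is a stationary MFE.

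\paragraph{Assumption~\ref{as:2} cannot be dropped.} Take mean $(x-m)/4+a/2$, cost $\frac9{10}(1-xm)$, $\beta=\frac45$ and $\rho=\frac15$. Then $B(v,m)=\frac15v-\frac9{10}m$ and $G(v,m)=-\frac12\chi(2v)$. A TRMFE satisfies $m_t=-\frac12\chi(2v_t)$ for $t\le0$, and hence
\[
v_t=\tfrac15v_{t+1}+\tfrac9{20}\chi(2v_t)\qquad(t<0).
\]
The right side is a contraction in $v_t$, so every terminal function has a unique TRMFE. Nevertheless, $v=0,\pm\frac9{16}$ give three stationary MFEs. With $(b,\ell,g,k)=(\frac15,\frac9{10},1,0)$, the only part of (C) that fails is $b\le k$.

\paragraph{Every Lipschitz map occurs as $\Phi$.} Take one action, $c=0$ and $p(\cdot|x,a,\mu)=F(\mu)$, where $F$ is any Lipschitz self-map of $\PX$. Then (C) holds with $b=g=0$, and $\Phi=F$. So (C) alone does not give convergence. Uniqueness alone does not give a geometric rate either: the map $F(s)=s-s^2$ on $[0,1]$ gives errors of order $1/T$ from $s=\frac12$.

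\section{Properties of $B$ and $G$ under Regularization}\label{sec:ops}

In the proofs, $\Delta$ denotes an unprimed quantity minus its primed counterpart. If $\xi$ has total mass zero and the $P_i$ are probability vectors, then
\begin{equation}\label{eq:dob}
|\langle v,\xi\rangle|\le[v]\,\|\xi\|,\qquad \Bigl\|\sum_i\xi_iP_i\Bigr\|\le\tfrac12\max_{i,j}\|P_i-P_j\|\;\|\xi\| .
\end{equation}
Both bounds follow by writing $\xi$ as $\frac12\|\xi\|$ times a difference of two probability vectors. Strong convexity gives, for all $u\in\mathcal P(A)$,
\begin{equation}\label{eq:growth}
\langle q_{V,\mu}(x,\cdot),u\rangle+\rho\Omega(u)\ge B(V,\mu)(x)+\tfrac\rho2\|u-\pi_{V,\mu}(\cdot|x)\|^2 .
\end{equation}

\begin{lemma}\label{lem:lip}
The inclusion $B(\cV\times\PX)\subset\cV$ holds for all large $S$, and for $S=\bar L/2$ if $\beta K_1<2$. The bounds \eqref{eq:lip} hold with
\[
b=\beta\delta,\qquad \ell=L_1+\beta SK_1,\qquad g=\frac{\eta\beta\sigma^2}{\rho},\qquad k=1-\eta+\eta\Bigl(\delta+K_1+\frac{\sigma\ell}{\rho}\Bigr).
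\]
If $S=\bar L/2$, then $\ell=\bar L$.
\end{lemma}
\begin{proof}
Write
\[
\Delta q(x,a)=\beta\langle\Delta V,p(\cdot|x,a,\mu)\rangle+(q_{V',\mu}-q_{V',\mu'})(x,a).
\]
By \eqref{eq:dob}, the second term is at most $\ell\|\Delta\mu\|$ in absolute value. The seminorm $[\cdot]$ of the first term is at most $\beta\delta[\Delta V]$ as a function of $(x,a)$, and at most $\beta\sigma[\Delta V]$ as a function of $a$ alone. The number $\Delta B(x)$ lies between the minimum and the maximum of $\Delta q(x,\cdot)$. This gives the first bound in \eqref{eq:lip}.

In particular, $[B(V,\mu)]\le[B(0,\mu)]+\beta\delta[V]$, so all large balls are invariant. If $[V]\le\bar L/2$, then
\[
|q_{V,\mu}(x,a)-q_{V,\mu}(x',a)|\le L_1+\beta K_1\bar L/2=\bar L,
\]
and therefore $[B(V,\mu)]\le\bar L/2$.

Adding two instances of \eqref{eq:growth} gives $\rho\|\Delta\pi(\cdot|x)\|^2\le-\langle\Delta q(x,\cdot),\Delta\pi(\cdot|x)\rangle$. Hence
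\begin{equation}\label{eq:policy}
\rho\|\Delta\pi(\cdot|x)\|\le[\Delta q(x,\cdot)]\le\beta\sigma[\Delta V]+\ell\|\Delta\mu\| .
\end{equation}
In the sum defining $G_1$, change the weights $\mu(x)$, then the measure inside $p$, then the policy. By \eqref{eq:dob},
\[
\|\Delta G_1\|\le(\delta+K_1)\|\Delta\mu\|+\sigma\max_x\|\Delta\pi(\cdot|x)\| .
\]
Together with \eqref{eq:policy}, this gives the second bound in \eqref{eq:lip}.
\end{proof}

Under (C), some $r\ge1$ satisfies
\begin{equation}\label{eq:rC}
k<r,\qquad br<1,\qquad \ell g<(1-br)(1-k/r).
\end{equation}
If $b>0$, take $r=\sqrt{k/b}$, for which $br=k/r=\sqrt{bk}$. If $b=0$, take $r$ large.

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
The map $\mathcal F$ is continuous on the compact convex set $\cV^{T+1}$, so Brouwer's theorem gives existence. Under (C), take $r\ge1$ as in \eqref{eq:rC}. For two inputs, let $v=\max_tr^{-t}[\Delta V_t]$ and $m=\max_tr^{-t}\|\Delta\mu_t\|$. Since $\Delta\mu_0=0$, \eqref{eq:lip} gives $m\le gv+(k/r)m$. It also gives $r^{-t}[\Delta\mathcal F_t]\le brv+\ell m$, where for $t=T$ we use $b\le br$. So we may take $\vartheta=br+\ell g/(1-k/r)<1$.
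\end{proof}

If we replace the last coordinate of $\mathcal F$ by a constant, Brouwer's theorem shows that a flow on $\{0,\dots,T\}$ exists for any prescribed $\mu_0$ and $V_T\in\cV$.

\section{Weighted Stability of Flows}\label{sec:stab}

\begin{definition}
A number $r>0$ is a \emph{stable weight} if there is $C<\infty$ with the following property. Let $T\ge1$ and let $z$ be a flow on $\{0,\dots,T\}$. Let $z'\in(\cV\times\PX)^{T+1}$ satisfy the first equation in \eqref{eq:flow}, and put $\varepsilon_s=\|\mu'_s-G(V'_s,\mu'_{s-1})\|$. Then, for $0\le t\le T$,
\begin{equation}\label{eq:stable}
|z_t-z'_t|\le C\Bigl(r^t\|\Delta\mu_0\|+r^{t-T}[\Delta V_T]+\sum_{s=1}^Tr^{t-s}\varepsilon_s\Bigr).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stable}
Every $r$ satisfying \eqref{eq:rC} is a stable weight. Under (M), so is every $r$ such that
\begin{equation}\label{eq:rM}
\delta<r,\qquad \beta\delta r<1,\qquad |1-\beta r^2|\,L_1\sigma^2<\rho(1-\beta\delta r)(r-\delta)^2 .
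\end{equation}
\end{lemma}
\begin{proof}
Put $v_t=r^{-t}[\Delta V_t]$, $m_t=r^{-t}\|\Delta\mu_t\|$, $e_t=r^{-t}\varepsilon_t$ and $E=m_0+v_T+\sum_te_t$. We must show that $v_t+m_t\le CE$ with $C$ independent of $T$.

\emph{The case \eqref{eq:rC}.} By \eqref{eq:lip}, for $t<T$,
\[
v_t\le br\,v_{t+1}+\ell m_t,\qquad m_{t+1}\le gv_{t+1}+(k/r)m_t+e_{t+1}.
\]
The maxima $v=\max_tv_t$ and $m=\max_tm_t$ therefore satisfy
\[
(1-br)v\le\ell m+E,\qquad(1-k/r)m\le gv+E .
\]
The last inequality in \eqref{eq:rC} now gives $v+m\le CE$.

\emph{The case \eqref{eq:rM}.} Fix $t<T$, and choose representatives for which both Bellman equations at time $t$ hold exactly. Let $\pi,\pi'$ be the policies at time $t$, and let $P,P'$ be their transition matrices. Apply \eqref{eq:growth} to the primed problem with $u=\pi(\cdot|x)$. This gives
\[
\Delta V_t(x)\ge f(x,\mu_t)-f(x,\mu'_t)+\beta(P\Delta V_{t+1})(x)+\tfrac\rho2\|\Delta\pi(\cdot|x)\|^2 .
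\]
Integrate against $\mu_t$, and add the same inequality with primed and unprimed quantities exchanged. By the monotonicity of $f$,
\begin{equation}\label{eq:dual}
\rho w_t^2\le\langle\Delta V_t,\Delta\mu_t\rangle-\beta\langle\Delta V_{t+1},\mu_tP-\mu'_tP'\rangle,
\end{equation}
where $w_t\ge0$ is defined by $w_t^2=\sum_x\frac12(\mu_t+\mu_t')(x)\|\Delta\pi(\cdot|x)\|^2$. Both pairings in \eqref{eq:dual} are independent of the representatives. Next,
\[
\mu_tP-\mu_t'P'=\Delta\mu_t\,\frac{P+P'}2+\frac{\mu_t+\mu_t'}2\,(P-P').
\]
By \eqref{eq:dob} and Jensen's inequality, this vector has norm at most $\delta\|\Delta\mu_t\|+\sigma w_t$. It differs from $\Delta\mu_{t+1}$ by a vector of mass zero and norm $\varepsilon_{t+1}$.

Put $\omega_t=r^{-t}w_t$ and $\phi_t=r^{-2t}\langle\Delta V_t,\Delta\mu_t\rangle$, so that $|\phi_t|\le v_tm_t$. Since $p$ does not depend on $\mu$, the first bound in \eqref{eq:lip} holds with $b=\beta\delta$ and $\ell=L_1$. For $t<T$ we thus have
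\begin{gather*}
v_t\le\beta\delta r\,v_{t+1}+L_1m_t,\qquad m_{t+1}\le\frac\delta rm_t+\frac\sigma r\omega_t+e_{t+1},\\
\rho\omega_t^2\le\phi_t-\beta r^2\phi_{t+1}+\beta r^2v_{t+1}e_{t+1}.
\end{gather*}
Let $|\cdot|_2$ be the Euclidean norm in the time index. The first two inequalities give
\begin{equation}\label{eq:l2}
(1-\beta\delta r)|v|_2\le L_1|m|_2+E,\qquad(r-\delta)|m|_2\le\sigma|\omega|_2+rE .
\end{equation}
Sum the third over $t<T$, and use $|\phi_0|\le E|v|_2$ and $|\phi_T|\le E|m|_2$. We obtain
\[
\rho|\omega|_2^2\le|1-\beta r^2|\,|v|_2|m|_2+(1+\beta r^2)E\,(|v|_2+|m|_2).
\]
Substituting \eqref{eq:l2} gives, with $C'$ independent of $T$,
\[
\Bigl(\rho-\frac{|1-\beta r^2|L_1\sigma^2}{(1-\beta\delta r)(r-\delta)^2}\Bigr)|\omega|_2^2\le C'\bigl(E|\omega|_2+E^2\bigr).
\]
The coefficient on the left is positive by \eqref{eq:rM}. Hence $|\omega|_2$ is at most a constant times $E$, and \eqref{eq:l2} completes the proof.
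\end{proof}

Under (M), the number $r=\beta^{-1/2}\ge1$ satisfies \eqref{eq:rM}, because $\sqrt\beta\,\delta\le\sqrt{\beta\delta}<1$. Conditions \eqref{eq:rC} and \eqref{eq:rM} are open in $r$. So under Assumption~\ref{as:2} we can fix two stable weights
\[
1\le\lambda<\Lambda
\]
with a common constant $C_0$ in \eqref{eq:stable}. This is the only consequence of Assumption~\ref{as:2} used for Theorems~\ref{thm:main} and~\ref{thm:structure}. In particular, any two flows on $\{s,\dots,T\}$ satisfy
\begin{align}
|z_t-z'_t|&\le2SC_0\Lambda^{t-T}&&\text{if }\mu_s=\mu_s',\label{eq:samemu}\\
|z_t-z'_t|&\le C_0\lambda^{t-s}\|\mu_s-\mu'_s\|&&\text{if }V_T=V_T'.\label{eq:sameV}
\end{align}

\begin{lemma}\label{lem:forward}
Under Assumption~\ref{as:2}, each $\mu$ starts a unique flow $\bar z(\mu)$ on $\{t\ge0\}$. For each stable weight $r$, with its constant $C$,
\begin{equation}\label{eq:fwd}
|\bar z_t(\mu)-\bar z_t(\mu')|\le Cr^t\|\mu-\mu'\|\qquad(t\ge0).
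\end{equation}
The maps $U(\mu)=\bar V_0(\mu)$ and $\Phi(\mu)=\bar\mu_1(\mu)$ are Lipschitz, and $\bar z_t(\mu)=(U(\Phi^t\mu),\Phi^t\mu)$. The stationary MFEs are the points $(U(\mu),\mu)$ with $\Phi(\mu)=\mu$, and there is at least one.
\end{lemma}
\begin{proof}
Take flows on $\{0,\dots,T\}$ with $\mu_0=\mu$ and $V_T=0$. By compactness, a subsequence converges at each time, and the limit is a flow on $\{t\ge0\}$. Letting $T\to\infty$ in \eqref{eq:samemu} gives uniqueness and convergence of the whole sequence. Applying \eqref{eq:stable} to these finite flows from $\mu$ and $\mu'$, and passing to the limit, gives \eqref{eq:fwd}. A time shift of a flow is a flow, so uniqueness gives the formula for $\bar z_t$ and the description of the stationary MFEs. Brouwer's theorem gives a fixed point of $\Phi$.
\end{proof}

\section{Convergence of the Terminal Value Invariance Scheme}\label{sec:main}

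The proof extends an invariant equilibrium past its horizon in two ways. Freezing it gives an approximate flow, which we compare with $\bar z(\mu)$ using the weight $\Lambda$. Adding one exact step gives a flow that we compare with its own time shift using the weight $\lambda$. The inequality $\lambda<\Lambda$ then closes the estimate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(z_t)_{t=0}^T$ be an invariant equilibrium from $\mu$, with residual $R$.

\emph{Step 1: freezing.} Put $z'_t=z_{\min\{t,T\}}$ for $t\ge0$. By \eqref{eq:inv}, this sequence satisfies the first equation in \eqref{eq:flow} at all times. Its defects are $\varepsilon_s=0$ for $s\le T$ and $\varepsilon_s=R$ for $s>T$. Apply \eqref{eq:stable} with weight $\Lambda$ to $\bar z(\mu)$ and $z'$ on $\{0,\dots,N\}$, and let $N\to\infty$. With $C_1=C_0/(\Lambda-1)$, we obtain
\begin{equation}\label{eq:track}
|\bar z_t(\mu)-z'_t|\le C_1\Lambda^{t-T}R\qquad(t\ge0).
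\end{equation}
At $t=T$ this is the last bound in \eqref{eq:res}. Since $z'_{T+1}=z'_T$, it also gives $d_T(\mu)\le C_1(1+\Lambda)R$.

\emph{Step 2: shifting.} Choose $n\ge1$ such that
\[
C_0C_1(1+\Lambda)(\lambda/\Lambda)^n\le\tfrac12,
\]
and let $T\ge n$. Put $z_{T+1}=(V_T,G(V_T,\mu_T))$. By \eqref{eq:inv}, $(z_t)_{t=0}^{T+1}$ is a flow. Thus $t\mapsto z_t$ and $t\mapsto z_{t+1}$ are flows on $\{T-n,\dots,T\}$ with the same terminal value function. By \eqref{eq:sameV} and then \eqref{eq:track},
\begin{align*}
R=|z_{T+1}-z_T|&\le C_0\lambda^n\|\mu_{T-n+1}-\mu_{T-n}\|\\
&\le C_0\lambda^n\bigl(d_{T-n}(\mu)+C_1(1+\Lambda)\Lambda^{-n}R\bigr)\le C_0\lambda^nd_{T-n}(\mu)+\tfrac12R .
\end{align*}
Hence $R\le2C_0\lambda^nd_{T-n}(\mu)$, which completes \eqref{eq:res}.

\emph{Step 3: distance to a stationary MFE.} Since $G(V^*,\mu^*)=\mu^*$, \eqref{eq:lip} gives $R\le(1+g+k)|\hat z-z^*|$. Therefore
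\[
\|\Phi^T\mu-\mu^*\|\le C_1R+|\hat z-z^*|\le\bigl(1+C_1(1+g+k)\bigr)|\hat z-z^*| .
\]
Conversely, put $h=\|\Phi^{T-n}\mu-\mu^*\|$. By \eqref{eq:fwd}, we have $d_{T-n}(\mu)\le(1+C_0\lambda)h$ and $|\bar z_T(\mu)-z^*|\le C_0\lambda^nh$. Since $|\hat z-z^*|\le C_1R+|\bar z_T(\mu)-z^*|$, Step~2 gives the upper bound in \eqref{eq:err}.

\emph{Step 4: the two criteria.} All outputs satisfy $V=B(V,\mu)$. By compactness and continuity, all their accumulation points are stationary if and only if the residuals tend to zero. So the first criterion follows from \eqref{eq:res}. If $\Phi^t\mu$ converges, its limit is a fixed point of $\Phi$. So the second criterion follows from \eqref{eq:err}.
\end{proof}

\section{The Set of Time-Reversed Mean-Field Equilibria}\label{sec:structure}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\mathcal E=\{(U(\nu_t),\nu_t)_{t\le0}:\nu\in\mathcal O\}$. By Lemma~\ref{lem:forward}, this is a set of flows homeomorphic to $\mathcal O$. Call two flows on $\{t\le0\}$ \emph{equivalent} if $\sup_{t\le0}\Lambda^{-t}|z_t-z'_t|<\infty$. Fix $V\in\cV$.

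\emph{Step 1: every class meets both $\TR_V$ and $\mathcal E$.} Let $z$ be a flow on $\{t\le0\}$. For each $N$, take a flow $z^N$ on $\{-N,\dots,0\}$ with $\mu^N_{-N}=\mu_{-N}$ and $V^N_0=V$. By \eqref{eq:samemu}, any subsequential limit $z'\in\TR_V$ satisfies
\begin{equation}\label{eq:pair}
|z_t-z'_t|\le2SC_0\Lambda^t\qquad(t\le0).
\end{equation}
If we take $z^N_t=\bar z_{t+N}(\mu_{-N})$ instead, the same argument gives \eqref{eq:pair}. In that case $z'\in\mathcal E$, because $U$ and $\Phi$ are continuous.

\emph{Step 2: every class meets each set only once.} Let $z$ and $z'$ be equivalent, and suppose that both lie in $\TR_V$ or both lie in $\mathcal E$. Use \eqref{eq:sameV} in the first case and \eqref{eq:fwd} in the second. For fixed $t$ and $N\to\infty$,
\[
|z_t-z'_t|\le C_0\lambda^{t+N}\|\mu_{-N}-\mu'_{-N}\|=O\bigl((\lambda/\Lambda)^N\bigr).
\]
Hence $z=z'$.

\emph{Step 3: topology.} By Steps~1 and~2, equivalence defines a bijection from $\mathcal E$ to $\TR_V$. Its graph is the set of pairs satisfying \eqref{eq:pair}, which is closed. Both spaces are compact and metrizable, so the bijection is a homeomorphism.

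Let $\mathcal O_N$ be the set of sequences $(\nu_t)_{t\le0}$ with $\Phi(\nu_{t-1})=\nu_t$ for $-N<t\le0$. It is a continuous image of $\prod_{t\le-N}\PX$, so it is nonempty, compact and connected. The decreasing intersection $\mathcal O=\bigcap_N\mathcal O_N$ has the same three properties. A connected metric space with more than one point is uncountable and has no isolated point. So each of (a) and (b) is equivalent to $\mathcal O$ being a single point.

\emph{Step 4: the remaining equivalences.} The compact sets $\Phi^t(\PX)$ decrease to a set $\mathcal A$, and $\Phi(\mathcal A)=\mathcal A$ by compactness. Thus every point of $\mathcal A$ is the last term of a backward orbit, and all terms of backward orbits lie in $\mathcal A$. So $\mathcal O$ is a single point if and only if $\mathcal A$ is. This holds if and only if the diameter of $\Phi^t(\PX)$ tends to zero, which is (c).

Under (c), $\Phi$ has exactly one fixed point, so the stationary MFE is unique. The upper bound in \eqref{eq:err} then gives (d). Conversely, assume (d), and let $z^*$ be a stationary MFE. The constant flow $z^*$ is an invariant equilibrium of every horizon, so the limit in (d) is $z^*$. The lower bound in \eqref{eq:err} gives (c).
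\end{proof}

\section{Explicit Convergence Criteria}\label{sec:criteria}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In case~1, the Cauchy--Schwarz inequality gives
\[
\sqrt{bk}+\sqrt{\ell g}<\sqrt{bk}+\sqrt{(1-b)(1-k)}\le1,
\]
so (C) holds. With the constants \eqref{eq:ABSconst}, the inequality $\ell g<(1-b)(1-k)$ reads
\[
\beta\delta\gamma<(1-\beta\delta)(1-K_{\mathrm D}-\gamma).
\]
This is equivalent to \eqref{eq:newuniq}, and it forces $k<1$.

The number $r=1$ satisfies \eqref{eq:rC} in case~1 and \eqref{eq:rM} in case~2. These conditions are open, so some $\theta<1$ is a stable weight. Let $\mu^*$ be a fixed point of $\Phi$. By \eqref{eq:fwd}, $\|\Phi^t\mu-\mu^*\|\le2C\theta^t$ for all $\mu$. Theorem~\ref{thm:structure} now gives both uniqueness statements. The rate follows from \eqref{eq:err}, after enlarging $C$ to cover $T<n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
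\emph{Part 1.} Identify $\PX$ with $[0,1]$. By Lemma~\ref{lem:forward}, periodic flows correspond to periodic points of $\Phi$ with the same least period. Coppel's theorem \cite{Cop} states that all orbits of a continuous self-map of a compact interval converge if and only if it has no point of least period two. With Theorem~\ref{thm:main}, this proves the first assertion.

If the TRMFE is unique, Theorem~\ref{thm:structure}(c) shows that $\Phi^2$ has only one fixed point. Conversely, suppose that $\mu^*$ is the only fixed point of $\Phi^2$, and hence of $\Phi$. Then both maps send each $s<\mu^*$ strictly to the right and each $s>\mu^*$ strictly to the left. The set $\mathcal A$ of Section~\ref{sec:structure} is an interval $[\alpha_-,\alpha_+]$ that contains $\mu^*$ and is mapped onto itself.

Suppose that $\alpha_-<\mu^*$. Choose $s\in\mathcal A$ with $\Phi(s)=\alpha_-$. Then $s>\mu^*$, and so $\alpha_+>\mu^*$. Choose $s'\in\mathcal A$ with $\Phi(s')=\alpha_+$. Then $s'<\mu^*$. The intermediate value theorem gives $s''\in[s',\mu^*)$ with $\Phi(s'')=s$. But then $\Phi^2(s'')=\alpha_-\le s''$, a contradiction. The case $\alpha_+>\mu^*$ is symmetric. So $\mathcal A$ is a single point, and the TRMFE is unique.

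\emph{Part 2.} For small $\eta$, (C) holds by Proposition~\ref{prop:C}. Suppose that a flow alternates between $(V,\mu)$ and $(V',\mu')$. Then $V=B(V',\mu)$ and $V'=B(V,\mu')$, so Lemma~\ref{lem:lip} gives $[\Delta V]\le\ell\|\Delta\mu\|/(1-\beta\delta)$. Subtracting the two forward equations gives
\[
(2-\eta)\Delta\mu=\eta\bigl(G_1(V,\mu')-G_1(V',\mu)\bigr).
\]
The right side has norm at most $\eta C\|\Delta\mu\|$, with $C$ independent of $\eta$. For small $\eta$ this forces $\Delta\mu=0$, and then $\Delta V=0$. Part~1 now applies.

\emph{Part 3.} Write $V\preceq V'$ if $V'-V$ is nonincreasing. Let $V\preceq V'$ be nonincreasing elements of $\cV$, and let $\mu\preceq\mu'$. We claim that $B(V,\mu)$ is nonincreasing and that
\begin{equation}\label{eq:order}
B(V,\mu)\preceq B(V',\mu'),\qquad G(V,\mu)\preceq G(V',\mu').
\end{equation}
The first claim holds because $q_{V,\mu}$ is nonincreasing in $x$. The function
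\[
h=q_{V',\mu'}-q_{V,\mu}=(q_{V',\mu'}-q_{V',\mu})+\beta\langle V'-V,p(\cdot|x,a,\mu)\rangle
\]
is nonincreasing in $x$ and in $a$. For $s\in[0,1]$, let $u_s(x)$ be the regularized optimal probability of action $1$ for $q_s=(1-s)q_{V,\mu}+sq_{V',\mu'}$. It is a nonincreasing function of $q_s(x,1)-q_s(x,0)$. Hence it is nondecreasing in $x$ and in $s$. The minimizer is unique, so the envelope theorem gives
\[
B(V',\mu')(x)-B(V,\mu)(x)=\int_0^1\bigl((1-u_s(x))h(x,0)+u_s(x)h(x,1)\bigr)\,ds,
\]
which is nonincreasing in $x$. For nondecreasing $\varphi:X\to\mathbb R$, the function
\[
x\mapsto\sum_a\pi_{V,\mu}(a|x)\langle\varphi,p(\cdot|x,a,\mu)\rangle
\]
is nondecreasing. It is bounded above by its primed counterpart, since $u_0\le u_1$. Integrating against $\mu\preceq\mu'$ gives the order of $G_1$, and hence of $G$. This proves \eqref{eq:order}.

Iterate $\mathcal F$ from $\pmb V=0$ for two initial measures $\mu\preceq\mu'$. By induction, the value functions stay nonincreasing, and the value functions and state measures stay ordered. By Theorem~\ref{thm:inner}, the two invariant equilibria are ordered. Letting $T\to\infty$ in \eqref{eq:samemu} gives $\Phi(\mu)\preceq\Phi(\mu')$.

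The orbits of the Dirac masses at $1$ and $N$ are therefore monotone, and every other orbit lies between them. They converge to the least and the greatest fixed point of $\Phi$, and Theorem~\ref{thm:main} gives convergence of the outputs. If the stationary MFE is unique, the two limits coincide. Then $\Phi^t$ converges uniformly to a constant, and the TRMFE is unique by Theorem~\ref{thm:structure}. The converse is part of that theorem.
\end{proof}

\end{document}
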